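\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}
\newcommand{\du}{\overline{\delta}}
\newcommand{\dl}{\underline{\delta}}
\newcommand{\dm}{\overline{\delta}_{\max}}
\newcommand{\Au}{\overline{A}}
\newcommand{\Al}{\underline{A}}
\newcommand{\Lap}{\mathcal{L}}
\allowdisplaybreaks

\begin{document}
\title{Robust Stability Analysis of Droop-Controlled DC Microgrids with Size-Independent Conservativeness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how conservative an efficient robust stability test must be for droop-controlled RLC models of DC microgrids with interval constant power loads (CPLs). The linearizations of such a microgrid lie in a box of matrices. Liu, Zhang, and Rizzoni gave a convex program that can certify this box. We show that its conservativeness grows without bound with the number of buses, and we replace it by an eigenvalue test on two corners of the box. The main result is a converse for this test. If all matrices in the $K$-fold enlarged box, taken from zero load, decay at a rate of at least $\epsilon$ times the largest load parameter of that box, then the test succeeds as soon as $K\geq\sqrt{2+4/\epsilon}$. The factor does not depend on the size, topology, or component values of the microgrid, and its order is sharp. When buses may carry several load branches, no sound polynomial-time test achieves a factor $O(\epsilon^{-\beta})$ with $\beta<1/2$, unless $\mathrm{P}=\mathrm{NP}$.
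\end{abstract}

\section{Introduction}
In a DC microgrid, many loads are supplied through tightly regulated converters and behave as constant power loads (CPLs). A CPL has a negative incremental resistance, which works against the damping of the network. Since the demand is known only within bounds, stability has to be certified for a whole range of operating points at once.

Liu, Zhang, and Rizzoni~\cite{LZR} cast this task as the Hurwitz stability of a box of matrices, with one parameter for each of the $n$ CPLs. Their first certificate is a common quadratic Lyapunov function, which involves $2^n$ vertex linear matrix inequalities (LMIs). Their main result,~\cite[Prop.~1]{LZR}, is a convex program of polynomial size that implies the vertex LMIs. The approach was carried over to optimal power flow in~\cite{OPF}, where the loss caused by such reductions is measured numerically. The matrix cube theorem of Ben-Tal and Nemirovski~\cite{BTN} supplies a polynomial-size condition that is within a factor $\pi/2$ of the vertex LMIs. Another line of work derives sufficient conditions that can be checked device by device~\cite{Chev,Laib,Sun}. In general systems theory, the existence of a common quadratic Lyapunov function for two matrices reduces to an eigenvalue condition on their product when they differ by rank one~\cite{SN}, or when they are related through a symmetric transfer matrix~\cite{Kouhi}. Symmetry also makes complex diagonal uncertainty tractable~\cite{Qiu}. For general matrices with real interval uncertainty, robustness margins are NP-hard to compute~\cite{PR,Nem} and to approximate~\cite{Fu}.

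These results leave two questions open. First, the comparisons above are made against the vertex LMIs or against complex uncertainty, and both benchmarks are themselves conservative. They do not say how far a certificate can be from the actual stability limit of the box. Second, the hardness results concern arbitrary matrices. They do not tell whether circuit structure permits an efficient exact test, or how close an efficient test can come.

This paper answers both questions for the droop-controlled circuit model of~\cite{LZR}, with any number of sources and loads on each bus. We use an eigenvalue test on the lightest and heaviest load corners. By circuit reciprocity it is equivalent to the $2^n$ vertex LMIs; this step adapts~\cite{SN,Kouhi,Qiu}. The new results are the following.
\begin{enumerate}
\item The test certifies at least the fraction $(2+4/\epsilon)^{-1/2}$ of every load box that starts at zero and on which all matrices have relative decay rate $\epsilon$ (Theorem~\ref{thm:main}). No other feature of the microgrid enters. The program of~\cite[Prop.~1]{LZR} has no guarantee of this form, and on networks of identical buses with bounded Laplacian it is worse by a factor $\Omega(\sqrt n)$ (Proposition~\ref{prop:case}).
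\item The order $\sqrt\epsilon$ is sharp for the test. Unless $\mathrm P=\mathrm{NP}$, the exponent $1/2$ cannot be improved by any sound polynomial-time test, whatever Lyapunov functions or multipliers it uses (Theorem~\ref{thm:opt}). The examples have several load branches per bus.
\item Applied to the cells of a subdivision, the test becomes necessary and sufficient for the Hurwitz stability of the box. The total cost is exponential in $n$, but the number of pieces per load depends only on the relative decay rate (Proposition~\ref{prop:sub}).
\end{enumerate}
We are not aware of an earlier bound of the first kind, or of an earlier hardness result for this model.

Section~\ref{sec:model} recalls the model. Section~\ref{sec:rob} gives the test and its guarantees, Section~\ref{sec:case} compares it with the program of~\cite{LZR}, and Section~\ref{sec:con} concludes. Two proofs are placed in the appendices.

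\section{DC Microgrid Modelling}\label{sec:model}
We use the circuit model of~\cite{LZR}. The microgrid has $\nu$ buses joined by resistive lines, and $\Lap$ is the Laplacian matrix weighted by the line conductances. As allowed in~\cite[Sec.~II]{LZR}, a bus may carry any number of sources and loads. The total number of loads is $n$. All inductances, capacitances, and resistances are positive, and the droop gains are nonnegative.

\subsection{Dynamic Model of a Bus}
Let $v_b$ be the voltage of bus $b$.
\subsubsection{Voltage Source} A source at the bus, with droop gain $d$, obeys
\begin{equation}
L_s\frac{di_s}{dt}=v^{\rm ref}-(r_s+d)i_s-v_b.\label{eq:src}
\end{equation}
\subsubsection{CPL} If load $k$, of power $p_k\geq0$, is attached to the bus, then
\begin{equation}
L_{lk}\frac{di_{lk}}{dt}=v_b-r_{lk}i_{lk}-v_{lk},\quad
C_{lk}\frac{dv_{lk}}{dt}=i_{lk}-\frac{p_k}{v_{lk}}.\label{eq:cpl}
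\end{equation}
\subsubsection{DC Link Capacitor} With $v$ the vector of bus voltages and the sums taken over the branches at the bus,
\begin{equation}
C_b\frac{dv_b}{dt}=\sum i_s-\sum i_{lk}-(\Lap v)_b.\label{eq:bus}
\end{equation}

\subsection{The Interconnected Microgrid}
Let $e_k$ be the coordinate vector of the state $v_{lk}$. At an equilibrium with load voltages $v^e_{lk}$, the Jacobian of \eqref{eq:src}--\eqref{eq:bus} is
\begin{equation}
A(\delta)=A+\sum_{k=1}^n\delta_ke_ke_k^T,\qquad
\delta_k=\frac{p_k}{C_{lk}(v^e_{lk})^2}.\label{eq:lin}
\end{equation}
We also evaluate \eqref{eq:lin} at complex vectors $z\in\mathbb C^n$. Let $\lambda(z)$ be the largest real part of an eigenvalue of $A(z)$, and let $j$ be the imaginary unit.

Multiply each current by the square root of its inductance and each voltage by the square root of its capacitance. This preserves the form \eqref{eq:lin} and the eigenvalues. With the currents listed first, it gives
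\[
A=\begin{bmatrix}-R&-\Gamma\\ \Gamma^T&-G\end{bmatrix},
\]
where $G=G^T\succeq0$ and $R$ is the diagonal matrix of the resistance-to-inductance ratios of the branches. We work in these coordinates unless stated otherwise.

Two classical circuit properties~\cite{Wil} are now visible. The first is \emph{reciprocity}: for $S=\diag(-I,I)$,
\begin{equation}
SAS=A^T,\qquad Se_k=e_k.\label{eq:rec}
\end{equation}
The second is \emph{passivity}, $A+A^T\preceq0$. Taking the Hermitian part of $A(z)$ shows that
\begin{equation}
\lambda(z)\leq\max\{0,\re z_1,\dots,\re z_n\}.\label{eq:pas}
\end{equation}

\begin{rem}
Lemma~\ref{lem:test}, Theorem~\ref{thm:main}, and Proposition~\ref{prop:sub} use only \eqref{eq:rec} and \eqref{eq:pas}. They therefore also hold with inductive lines, shunt resistors, and CPLs placed directly on the bus capacitors. Distributed controllers can destroy these properties and are not covered.
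\end{rem}

\section{Robust Stability Framework}\label{sec:rob}
\subsection{Conservativeness under Uncertain CPLs}
Suppose that $p_k\in[\underline p_k,\overline p_k]$, and call an equilibrium admissible if $v^e_{lk}\in[\underline v_k,\overline v_k]$ for every $k$, where $\underline v_k>0$.

\begin{definition}[\cite{LZR}]\label{def:rs}
The microgrid is \emph{locally robustly stable} if, for all powers in the given intervals, every admissible equilibrium is locally exponentially stable.
\end{definition}

At an admissible equilibrium, $\delta$ lies in the box $[\dl,\du]$ with
\[
\dl_k=\frac{\underline p_k}{C_{lk}\overline v_k^{\,2}},\qquad
\du_k=\frac{\overline p_k}{C_{lk}\underline v_k^2}.
\]
Hence the microgrid is locally robustly stable if $\lambda<0$ on this box. We assume $\dm=\max_k\du_k>0$.

A test receives the circuit data and the intervals, and either accepts or rejects. It is \emph{sound} if it accepts only locally robustly stable microgrids. To measure its conservativeness, we ask how much spare loadability forces it to accept. Let
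\begin{equation}
\Lambda(\tau)=\max\{\lambda(\delta):0\leq\delta\leq\tau\du\}\label{eq:Lam}
\end{equation}
be the actual worst growth rate when the load bounds are multiplied by $\tau$. The function $\Lambda$ is nondecreasing, and $\Lambda(\tau)\leq\tau\dm$ by \eqref{eq:pas}. The box in \eqref{eq:Lam} starts at zero, as does the box certified by~\cite[Prop.~1 and Cor.~1]{LZR}.

\begin{definition}\label{def:res}
For $K\geq1$ and $\epsilon\in(0,1]$, the microgrid has \emph{reserve} $(K,\epsilon)$ if
\[
\Lambda(K)\leq-\epsilon K\dm .
\]
A sound test has \emph{conservativeness factor} $\kappa(\cdot)$ if it accepts every microgrid that has a reserve $(K,\epsilon)$ with $K\geq\kappa(\epsilon)$.
\end{definition}

Thus $\epsilon$ is the decay rate on the enlarged box, relative to the largest load parameter of that box. A reserve refers only to the eigenvalues of individual real matrices and presupposes no common Lyapunov function. It does refer to all matrices of the box, including any that do not come from an admissible equilibrium.

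\subsection{Robust Stability Analysis}
Write $\Al=A(\dl)$ and $\Au=A(\du)$. The \emph{corner test} accepts the box $[\dl,\du]$ if
\begin{equation}
\begin{gathered}
\Al\ \text{is Hurwitz, and}\\
\Au\,\Al\ \text{has no eigenvalue in }(-\infty,0].
\end{gathered}\label{eq:test}
\end{equation}
Condition \eqref{eq:test} is invariant under similarity, so it can be checked in the original coordinates by two eigenvalue computations. For rational data it is decided exactly in polynomial time, by applying the Routh--Hurwitz and Sturm tests to the characteristic polynomials.

Let $\mathbb D(\dl,\du)\subset\mathbb C^n$ be the product of the closed discs whose diameters are the segments $[\dl_k,\du_k]$.

\begin{lem}\label{lem:test}
For any real matrix $A$ satisfying \eqref{eq:rec}, the following are equivalent.
\begin{enumerate}
\item[(a)] Condition \eqref{eq:test} holds.
\item[(b)] There is $P=P^T\succ0$ with $PA(\delta)+A(\delta)^TP\prec0$ at all vertices $\delta$ of $[\dl,\du]$.
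\item[(c)] $\lambda(z)<0$ for all $z\in\mathbb D(\dl,\du)$.
\end{enumerate}
\end{lem}

\begin{rem}
Lemma~\ref{lem:test} combines the circle criterion with the ideas of~\cite{SN,Kouhi,Qiu}. A short proof is included in Appendix~\ref{app:A}. By (b) and convexity, the corner test is sound, and it accepts every sub-box of a box that it accepts. It also accepts whatever is accepted by a condition that implies the vertex LMIs. This includes all three conditions of~\cite{LZR} and the relaxation of~\cite{BTN}.
\end{rem}

By (c), the conservativeness of the test is the gap between real and complex load parameters. To bound this gap, we pass an analytic curve through a given complex point. On one part of its boundary all loads will be real and nonnegative, so that $\Lambda$ applies. On the other part all loads will have nonpositive real part, so that passivity applies. The same two parts serve all $n$ coordinates, and this is why $n$ does not enter the estimate. The next lemma constructs one coordinate of the curve. Let $q_0=e^{j\pi/4}$.

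\begin{lem}\label{lem:curve}
If $|w-\frac12|\leq\frac12$, then there are $a,b,c\geq0$ with
\[
w=aq_0+b/q_0-c,\qquad a^2+b^2\leq1,\qquad c\leq2\sqrt{ab}.
\]
\end{lem}
\begin{proof}
Conjugating $w$ exchanges $a$ and $b$. We may therefore write $w=\rho e^{j\varphi}$ with $0\leq\varphi\leq\pi/2$ and $0\leq\rho\leq\cos\varphi$. Put $\chi=\varphi-\pi/4$. After division by $q_0$, the required identity reads
\[
\rho e^{j\chi}=a-jb-c(1-j)/\sqrt2 .
\]
If $\chi\leq0$, take $a=\rho\cos\chi$, $b=-\rho\sin\chi$, and $c=0$. If $\chi>0$, take
\begin{gather*}
a=\rho(1+\sin\chi),\qquad b=\rho(1-\cos\chi),\\
c=\sqrt2\,\rho(1+\sin\chi-\cos\chi).
\end{gather*}
The identity holds, and expanding gives $c^2=4ab$. Finally, with $x=\cos\varphi$, we have $a^2+b^2=\rho^2(3-2\sqrt2x)\leq x^2(3-2\sqrt2x)\leq\frac12$.
\end{proof}

We use Vesentini's theorem~\cite{Ves},~\cite[Sec.~6.4]{Rans}: if $M(\zeta)$ is a holomorphic matrix function on a plane domain, then the logarithm of its spectral radius is subharmonic. Applied to $M=e^{A(\phi(\zeta))}$, it shows that $\lambda(\phi(\zeta))$ is subharmonic whenever $\phi$ is holomorphic. Subharmonicity has long been used in feedback analysis~\cite{BD}, and passing from bounds on a real set to bounds on a complex set is the idea behind the Bernstein--Walsh--Siciak inequalities~\cite{Sic}.

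\begin{thm}\label{thm:main}
For every microgrid \eqref{eq:src}--\eqref{eq:bus},
\begin{equation}
\max_{z\in\mathbb D(0,\du)}\lambda(z)\leq\frac1\pi\int_0^{\pi/2}\Lambda\Big(\sqrt{2/\sin\theta}\Big)\,d\theta,\label{eq:int}
\end{equation}
and the corner test accepts whenever the integral is negative. In particular, the corner test is a sound polynomial-time test with conservativeness factor
\begin{equation}
\kappa(\epsilon)=\sqrt{2+4/\epsilon}.\label{eq:kappa}
\end{equation}
\end{thm}

\begin{proof}
Fix $z\in\mathbb D(0,\du)$ and write $z_k=\du_kw_k$ with $|w_k-\frac12|\leq\frac12$. Let $a_k,b_k,c_k$ be given by Lemma~\ref{lem:curve}. For $\im\zeta\geq0$, $\zeta\neq0$, define
\[
\phi_k(\zeta)=\du_k\Big(a_k\sqrt\zeta+\frac{b_k}{\sqrt\zeta}-c_k\Big),\qquad u(\zeta)=\lambda(\phi(\zeta)),
\]
where $\sqrt\zeta$ lies in the closed first quadrant. Then $u(j)=\lambda(z)$. The function $u$ is continuous, it is subharmonic for $\im\zeta>0$, and $|u|$ is at most a constant times $|\zeta|^{1/2}+|\zeta|^{-1/2}$. It follows that
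\begin{equation}
u(j)\leq\frac1\pi\int_{-\infty}^{\infty}\frac{u(\zeta)}{1+\zeta^2}\,d\zeta.\label{eq:poi}
\end{equation}
To see this, substitute $\zeta=j(1+x)/(1-x)$, apply the submean inequality on $|x|=r$, and let $r\uparrow1$. Dominated convergence applies because $|1\pm re^{j\theta}|\geq\frac12|1\pm e^{j\theta}|$ and $|1\pm e^{j\theta}|^{-1/2}$ is integrable.

For $\zeta<0$ the root $\sqrt\zeta$ is imaginary. Thus $\re\phi_k=-\du_kc_k\leq0$ for all $k$, and $u(\zeta)\leq0$ by \eqref{eq:pas}.

For $\zeta>0$ each $\phi_k$ is real. The inequality $c_k\leq2\sqrt{a_kb_k}$ and the Cauchy--Schwarz inequality give
\[
0\leq\phi_k(\zeta)\leq\du_k\sqrt{\zeta+1/\zeta},
\]
so $u(\zeta)\leq\Lambda(\sqrt{\zeta+1/\zeta})$.

Insert both bounds in \eqref{eq:poi} and put $\zeta=\tan(\theta/2)$, $0<\theta<\pi$. Then $\zeta+1/\zeta=2/\sin\theta$ and $d\zeta/(1+\zeta^2)=d\theta/2$, and symmetry about $\theta=\pi/2$ yields \eqref{eq:int}. If the integral is negative, Lemma~\ref{lem:test} shows that the test accepts $[0,\du]$, and hence $[\dl,\du]$.

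Now suppose that the microgrid has reserve $(K,\epsilon)$ with $K^2\geq2+4/\epsilon$. Let
\[
\theta_0=\arcsin\frac{2}{K^2}<\frac{\pi}{K^2}\leq\frac{\pi\epsilon}{2(2+\epsilon)}.
\]
For $\theta\geq\theta_0$, the integrand in \eqref{eq:int} is at most $\Lambda(K)\leq-\epsilon K\dm$. For $\theta<\theta_0$, concavity of the sine gives $\sqrt{2/\sin\theta}\leq K\sqrt{\theta_0/\theta}$, so the integrand is at most $K\dm\sqrt{\theta_0/\theta}$. The integral is therefore at most
\[
K\dm\big[2\theta_0-\epsilon(\pi/2-\theta_0)\big]<0.\qedhere
\]
\end{proof}

Theorem~\ref{thm:main} gives a meaning to a rejection. If the corner test fails, then for every $K\geq\sqrt6$ some real load vector in $[0,K\du]$ has an eigenvalue with real part above $-4K\dm/(K^2-2)$. The bound \eqref{eq:int} gives more when more is known about $\Lambda$. For instance, the mean of $\sqrt{2/\sin\theta}$ over $(0,\pi/2)$ is less than $2.37$. If $\Lambda$ lies below an increasing affine function that vanishes at some $\tau\geq2.37$, then the test accepts.

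\subsection{Discussions of the Framework}
\subsubsection{Optimality of the Square Root}
One may hope to remove the dependence on $\epsilon$ in \eqref{eq:kappa}, either by a finer analysis or by a stronger certificate. The next result limits both possibilities.

\begin{thm}\label{thm:opt}
Consider microgrids \eqref{eq:src}--\eqref{eq:bus} with $\underline p=0$, in which a bus may carry several load branches and some loads may have $\overline p_k=0$.
\begin{enumerate}
\item[(a)] For every sufficiently small $\epsilon>0$, there is such a microgrid with reserve $\big((200\epsilon)^{-1/2},\epsilon\big)$ for which the corner test and the vertex LMIs fail.
\item[(b)] Let $0\leq\beta<1/2$ and $C\geq1$. Unless $\mathrm P=\mathrm{NP}$, no sound polynomial-time test for such microgrids with rational data has conservativeness factor $C\epsilon^{-\beta}$. Moreover, deciding local robust stability is coNP-hard.
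\end{enumerate}
\end{thm}

\begin{rem}
The proof is in Appendix~\ref{app:B}. Soundness in (b) refers to Definition~\ref{def:rs} itself, because the instability in the reduction occurs at an admissible equilibrium. The bound thus also covers tests that make use of the power flow equations.
\end{rem}

\subsubsection{Exactness by Subdivision}
If exponential time is acceptable, the gap between the test and the Hurwitz stability of the box can be closed. Let $\delta^c_k$ and $h_k$ be the midpoint and half-length of $[\dl_k,\du_k]$. Cut this interval at the points $\delta^c_k+h_k\cos(i\pi/N)$, $i=0,\dots,N$. The box splits into at most $N^n$ cells.

\begin{prop}\label{prop:sub}
If $\lambda\leq-\alpha<0$ on $[\dl,\du]$ and $N\geq2+2\dm/\alpha$, then the corner test accepts every cell. Consequently, all matrices of the box are Hurwitz if and only if, for some $N$, the test accepts every cell.
\end{prop}
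\begin{proof}
Let $\eta=\pi/(2N)<1$. For $\eta\leq\theta\leq\pi-\eta$, the disc with diameter $[\cos(\theta+\eta),\cos(\theta-\eta)]$ has support function
\[
\cos\theta\cos\eta\cos\varphi+\sin\theta\sin\eta\leq\sqrt{\cos^2\varphi+\sinh^2\eta}
\]
in the direction $e^{j\varphi}$, by the Cauchy--Schwarz inequality. The right side is the support function of the filled ellipse $\{\cos w:|\im w|\leq\eta\}$. Hence any $z$ in the polydisc of a cell equals $\phi(j\eta)$, where
\[
\phi_k(\zeta)=\delta^c_k+h_k\cos(x_k+\zeta y_k),\quad x_k\in\mathbb R,\ y_k\in[-1,1].
\]
The function $\lambda(\phi(\zeta))$ is bounded, continuous, and subharmonic on the strip $0\leq\im\zeta\leq1$. It is at most $-\alpha$ on the lower edge. On the upper edge, \eqref{eq:pas} bounds it by $\frac12(1+\cosh1)\dm<\frac4\pi\dm$. The maximum principle for bounded functions on a strip gives
\[
\lambda(z)\leq-\alpha(1-\eta)+\frac{4\eta}{\pi}\dm=-\alpha+\frac{\pi\alpha/2+2\dm}{N}<0.
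\]
Lemma~\ref{lem:test} proves the first claim. The second follows from soundness on each cell, and from the continuity of $\lambda$ on the compact box.
\end{proof}

\section{Case Study}\label{sec:case}
We compare the corner test analytically with~\cite[Prop.~1]{LZR}. That program is posed in the unscaled coordinates, with all quantities read as numbers in fixed units. Any feasible point has $P\succ0$ and $\gamma_0,\eta_k>0$ with
\begin{equation}
\begin{gathered}
P\Au+\Au^TP\preceq-\gamma_0I,\qquad\textstyle\sum_k\eta_k=\gamma_0,\\
\du_k(Pe_ke_k^T+e_ke_k^TP)\succ-\eta_kI,\quad k=1,\dots,n.
\end{gathered}\label{eq:old}
\end{equation}

\begin{prop}\label{prop:case}
(a) If \eqref{eq:old} is feasible, then
\begin{equation}
\sum_{k=1}^n\frac{(L_{lk}\du_k)^2}{2+L_{lk}\du_k}<2.\label{eq:nec}
\end{equation}
(b) Fix a bus with one source and one load, and fix $\sigma_0>0$. Consider networks of $n$ copies of this bus with $\|\Lap\|\leq\sigma_0$ and equal bounds $\du_k$. There is $\delta_0>0$, independent of $n$ and of the network, such that the corner test accepts whenever $\dm\leq\delta_0$. In contrast, \eqref{eq:old} requires $\dm=O(n^{-1/2})$. The test \eqref{eq:old} has no finite conservativeness factor.
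\end{prop}
\begin{proof}
(a) Fix $k$ with $x=L_{lk}\du_k>0$. Let $f_k$ be the coordinate vector of $i_{lk}$, and put $a=e_k^TPe_k$ and $b=e_k^TPf_k$. By \eqref{eq:cpl}, $\Au e_k=\du_ke_k-f_k/L_{lk}$. The first constraint, evaluated at $e_k$, gives $b\geq xa+L_{lk}\gamma_0/2$. The least eigenvalue of $Pe_ke_k^T+e_ke_k^TP$ is $a-\|Pe_k\|\leq a-\sqrt{a^2+b^2}$. Therefore
\[
\eta_k>\frac{\du_kb^2}{2a+b}\geq\frac{\du_kbx}{2+x}\geq\frac{\gamma_0}{2}\,\frac{x^2}{2+x}.
\]
Summing over $k$ gives \eqref{eq:nec}.

(b) Diagonalizing $\Lap$ splits $A$ and $A(\delta_0\mathbf 1)$ simultaneously into $4\times4$ blocks. Each block describes one bus with a shunt conductance $\sigma\in[0,\sigma_0]$. At zero load the block is Hurwitz. Indeed, an eigenvector for an eigenvalue with nonnegative real part dissipates no power, so its currents vanish, and then \eqref{eq:src} and \eqref{eq:cpl} force its voltages to vanish. The square of the block thus has no eigenvalue in $(-\infty,0]$.

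These two properties are open and $[0,\sigma_0]$ is compact. Hence there is a uniform $\delta_0>0$ for which the pair $A+\delta_0I$, $A(\delta_0\mathbf 1)+\delta_0I$ satisfies \eqref{eq:test}. Lemma~\ref{lem:test}, applied to $A+\delta_0I$, gives a common Lyapunov matrix with decay rate $\delta_0$ for all $A(\delta)$, $\delta\in[0,\delta_0]^n$. So the corner test accepts every sub-box.

For every $K\geq1$ and every $n$, the choice $\du=(\delta_0/K)\mathbf 1$ therefore has reserve $(K,1)$, and hence reserve $(K,\epsilon)$ for all $\epsilon\leq1$. Yet \eqref{eq:nec} requires $\dm=O(n^{-1/2})$, which fails for large $n$.
\end{proof}

For the load data of~\cite[Table~I]{LZR}, namely $L_{lk}=0.9$~mH, $C_{lk}=0.7$~mF, $\overline p_k=20$~kW, and $\underline v_k=360$~V, each term of \eqref{eq:nec} exceeds $0.0179$ in SI units. The program \eqref{eq:old} is then infeasible for $n\geq112$, whatever the topology and the droop gains.

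\section{Conclusion}\label{sec:con}
For droop-controlled RLC microgrids, reciprocity reduces the vertex LMIs to an eigenvalue test on two load corners. Passivity then ties this test to the actual eigenvalues on the load box, with a factor $\sqrt{2+4/\epsilon}$ that depends only on the relative decay rate. When buses may carry several load branches, the exponent is optimal among sound polynomial-time tests unless $\mathrm P=\mathrm{NP}$. We have not determined the best constant in the factor, nor whether the lower bounds persist with exactly one load branch per bus. Controllers that break reciprocity are a further open direction.

\appendices
\section{Proof of Lemma~\ref{lem:test}}\label{app:A}
\emph{(a) implies (b) and (c).} Let $B$ have columns $(\du_k-\dl_k)^{1/2}e_k$, so that $\Au=\Al+BB^T$. By \eqref{eq:rec}, $H(s)=B^T(sI-\Al)^{-1}B$ is symmetric. The Hermitian part of $H(j\omega)$ is thus its entrywise real part,
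\[
\re H(j\omega)=-B^T\Al(\omega^2I+\Al^2)^{-1}B.
\]
By (a), for all real $\omega$,
\[
\det\big(I-\re H(j\omega)\big)=\frac{\det(\omega^2I+\Au\,\Al)}{\det(\omega^2I+\Al^2)}\neq0 .
\]
Since $H(\infty)=0$, continuity gives $H(j\omega)+H(j\omega)^*\prec2I$ for all $\omega\in\mathbb R\cup\{\infty\}$. By the strict Kalman--Yakubovich--Popov lemma~\cite{Ran}, which needs no controllability assumption, this is equivalent to the existence of a real $P=P^T$ with
\begin{equation}
\begin{bmatrix}P\Al+\Al^TP&PB+B\\B^TP+B^T&-2I\end{bmatrix}\prec0.\label{eq:kyp}
\end{equation}
As $\Al$ is Hurwitz, $P\succ0$.

For $z\in\mathbb D(\dl,\du)$, write $A(z)=\Al+B\Theta B^T$ with $\Theta$ diagonal and $|\Theta_{kk}|^2\leq\re\Theta_{kk}$. For $\xi\neq0$ put $u=\Theta B^T\xi$, so that $\re\xi^*Bu\geq\|u\|^2$. Evaluating \eqref{eq:kyp} at $(\xi,u)$ gives $\re\xi^*PA(z)\xi<0$. This proves (b) and (c).

\emph{(b) implies (a).} The matrix $\Al$ is Hurwitz, and $P$ is also a Lyapunov matrix of $\Al^{-1}$. It is therefore a Lyapunov matrix of $\Au+\omega^2\Al^{-1}$, so $\Au\,\Al+\omega^2I$ is nonsingular for all real $\omega$.

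\emph{(c) implies (a).} Both $\Al$ and $\Au$ are Hurwitz, so their product is nonsingular. Suppose that $\Au\,\Al x=-\omega^2x$ with $\omega>0$ and a real $x\neq0$. Put $y=\Al x/\omega$ and $\xi=x-jy$. With the midpoints $\delta^c_k$ and half-lengths $h_k$ of the intervals,
\[
j\omega\xi=\Al x-j\Au y=A(\delta^c)\xi-\sum_kh_ke_k\,\overline{e_k^T\xi}.
\]
Set $z_k=\delta^c_k-h_k\overline{e_k^T\xi}/(e_k^T\xi)$, or $z_k=\delta^c_k$ if $e_k^T\xi=0$. Then $z\in\mathbb D(\dl,\du)$ and $A(z)\xi=j\omega\xi$, contradicting (c).\hfill$\square$

\section{Proof of Theorem~\ref{thm:opt}}\label{app:B}
We first build a bus whose admittance locus has an approximate corner at $s=j$. One such bus proves (a), and a network of them proves (b). Fix $\mu\in(0,\frac12]$ and let $\gamma>0$ be sufficiently small. The constants in $O(\cdot)$ depend only on $\mu$.

\subsection{A Bus with a Prescribed Admittance}
For $\re w>0$, using principal branches, let
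\[
h(w)=w+\sqrt{1+w^2},\qquad\psi(w)=(1+w^2)^\mu h(w)^{1-2\mu}.
\]
The function $\psi$ extends continuously to the imaginary axis and analytically across $0$, with $\psi(0)=1$. At infinity $\psi(w)=C_\infty w+O(1/|w|)$, where $C_\infty=2^{1-2\mu}\geq1$. The real part of $\psi(j\omega)$ vanishes for $|\omega|\geq1$. For $|\omega|<1$ it equals
\[
\varrho(\omega)=(1-\omega^2)^\mu\cos\big((1-2\mu)\arcsin\omega\big),
\]
which decreases from $1$ to $0$ on $[0,1]$. The Schwarz integral formula for the half-plane, applied to $\psi(w)-C_\infty w$, gives
\begin{equation}
\psi(w)=C_\infty w+\frac2\pi\int_0^1\frac{w\,\varrho(\omega)}{w^2+\omega^2}\,d\omega.\label{eq:rep}
\end{equation}

Let $\vartheta=\sin((1-2\mu)\pi/4)$. We claim that if $\re w>0$, $\im w\geq0$, and $|\psi(w)|\leq\frac14$, then
\begin{equation}
\im w\geq0.96,\qquad\im\psi(w)\geq\vartheta|\psi(w)|.\label{eq:sector}
\end{equation}
The numbers $w$ and $\sqrt{1+w^2}$ both lie in the first quadrant, so $|h|\geq|\sqrt{1+w^2}-w|=1/|h|$. Hence $|h|\geq1$ and $|1+w^2|\leq\frac1{16}$. This gives $\im h\geq\im w\geq0.96$ and $|h|\leq1.29$, so $\arg h\in[\pi/4,\pi/2]$. Since $\arg(1+w^2)\in[0,\pi]$, we get $\arg\psi\in[(1-2\mu)\pi/4,\pi/2]$, which proves \eqref{eq:sector}.

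Let $M=\lceil\gamma^{-5}\rceil$ and $\omega_i=i/M$ for $0\leq i<M$. Choose positive rationals $a_i$ within $M^{-2}$ of $2\varrho(\omega_i)/(\pi M)$, so that $\sum a_i\leq1$. Choose a rational $C'\in[C_\infty,C_\infty+\gamma]$. For $0<\ell\leq\gamma$ and $|c|\leq0.01$, a \emph{standard bus with offset $c$} consists of
\begin{itemize}
\item a link capacitor $C'-\frac12+c$;
\item a source with $v^{\rm ref}=1$, $r_s+d=1$, and $L_s=1/\gamma$;
\item $M$ \emph{idle} load branches of zero power, with $L_l=1/a_i$, $r_l=2\gamma/a_i$, and $C_l=a_i/(\gamma^2+\omega_i^2)$;
\item one \emph{active} load branch, with $L_l=r_l=\ell$ and $C_l=\frac12$.
\end{itemize}
Write the parameter of the active load as $\delta=2g$. The active branch has admittance $(s/2-g)/[1+\ell(1+s)(s/2-g)]$, which equals $s/2-g+O(\ell)$ for $|s|\leq4$ and $|g|\leq\frac18$. On the set $\Omega=\{s:\re s\geq-\gamma/2,\ |s|\leq4\}$, the admittance of a standard bus $k$ is therefore
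\begin{gather}
Y_k(s)=y(s)+c_ks-g_k+O(\ell),\label{eq:Yk}\\
y(s)=C's+\frac{\gamma}{s+\gamma}+\sum_i\frac{a_is}{(s+\gamma)^2+\omega_i^2}.\nonumber
\end{gather}

Put $w=s+\gamma$. On $\Omega$ we have $|w^2+\omega^2|\geq\gamma^2/4$, so $s\varrho(\omega)/(w^2+\omega^2)$ has total variation $O(\gamma^{-4})$ in $\omega\in[0,1]$. Its Riemann sum has error $O(\gamma)$, and the rounding of the $a_i$ and of $C'$ adds $O(\gamma)$. By \eqref{eq:rep},
\begin{align*}
y(s)&=\frac{\gamma+s\psi(w)}{w}+O(\gamma)\\
&=\psi(w)-\gamma\,\frac{\psi(w)-1}{w}+O(\gamma)=\psi(w)+O(\gamma).
\end{align*}
Thus there is $C_0>0$, depending only on $\mu$, with
\begin{equation}
|Y_k(s)-\psi(s+\gamma)-c_ks+g_k|\leq C_0\gamma,\qquad s\in\Omega.\label{eq:app}
\end{equation}

For a network of standard buses let $Y(s)=\Lap+\diag(Y_k(s))$. Eliminating the branch states by a Schur complement gives
\begin{equation}
\det(sI-A(\delta))=\text{const}\cdot D(s)\det Y(s).\label{eq:char}
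\end{equation}
Here the constant is nonzero, and $D$ is the product over all branches of the polynomials $s+\gamma$, $(s+\gamma)^2+\omega_i^2$, and $1+\ell(1+s)(s/2-g_k)$. The polynomial $D$ has no zero in $\Omega$ if all $|g_k|\leq\frac18$, and it is Hurwitz if all $g_k\in[0,\frac18]$.

\begin{lem}\label{lem:mode}
Consider a network of standard buses with $\|\Lap\|\leq0.01$ and all $g_k\in[0,\frac18]$. If $\lambda(\delta)\geq-\gamma/2$, then there are $s\in\Omega$ with $\im s\geq0.96$ and $v\neq0$ such that $Y(s)v=0$ and
\begin{equation}
\vartheta|\psi(s+\gamma)|\,\|v\|^2+\im s\sum_kc_k|v_k|^2\leq C_0\gamma\|v\|^2.\label{eq:mode}
\end{equation}
\end{lem}
\begin{proof}
Take an eigenvalue $s$ with $\re s\geq-\gamma/2$ and $\im s\geq0$. Let $\xi$ be an eigenvector, with current part $\xi_I$, voltage part $\xi_V$, and unscaled bus voltages $v_k$.

Suppose that $|s|>4$. By \eqref{eq:pas}, $\re s\leq\frac14$, so $s$ is not real. Since $s\,\xi^*S\xi=\xi^*SA(\delta)\xi$ is real, $\xi^*S\xi=0$, and we may normalize $\|\xi_I\|=\|\xi_V\|=1$. The source and the idle branches at bus $k$ contribute
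\[
|v_k|^2\Big(\frac{\gamma}{|s+\gamma|^2}+\sum_i\frac{a_i|s|^2}{|(s+\gamma)^2+\omega_i^2|^2}\Big)\leq0.1|v_k|^2
\]
to $\|\xi_I\|^2$. The link capacitances are at least $0.49$, so these contributions total less than $\frac14$. The rest belongs to the active branches, where $r_l/L_l=1$. Hence $2\re s=\re\xi^*A(\delta)\xi\leq\frac14-\frac34$, a contradiction.

So $s\in\Omega$, and \eqref{eq:char} gives $v\neq0$ with $Y(s)v=0$. From $v^*Y(s)v=0$ and \eqref{eq:app},
\[
|\psi(s+\gamma)|\leq\tfrac18+0.01+0.04+C_0\gamma\leq\tfrac14 .
\]
Now take the imaginary part of $v^*Y(s)v=0$ and use \eqref{eq:sector}.
\end{proof}

\subsection{Proof of Part (a)}
Take $\mu=\frac12$, $\gamma=\ell=\epsilon/2$, and a single standard bus with offset $c=2C_0\gamma$. Choose the power bound of the active load so that its $\du_k$ equals $5\sqrt\gamma$. For $K=1/(20\sqrt\gamma)=(200\epsilon)^{-1/2}$ we have $K\dm=\frac14$. Inequality \eqref{eq:mode} cannot hold with this offset, so Lemma~\ref{lem:mode} gives $\Lambda(K)<-\gamma/2=-\epsilon K\dm$. The microgrid has reserve $(K,\epsilon)$.

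The equation $Y(j)=0$ is linear fractional in $g$. Its complex solution is
\[
g=y(j)+jc+O(\ell)=(1+j)\sqrt\gamma+O(\gamma).
\]
For $z=2g$ we get $|z|^2/\re z=4\sqrt\gamma+O(\gamma)<5\sqrt\gamma$. So $z$ lies in the disc with diameter $[0,5\sqrt\gamma]$, and by \eqref{eq:char} it produces the eigenvalue $j$. Hence all three conditions of Lemma~\ref{lem:test} fail.\hfill$\square$

\subsection{Proof of Part (b)}
We reduce from one-in-three satisfiability without negations, which is NP-complete~\cite{Sch}. An instance is a list of three-element subsets of $\{1,\dots,m\}$. It is satisfiable if there are $x_1,\dots,x_m\in\{\pm1\}$ with $x_a+x_b+x_c+1=0$ for every listed triple $\{a,b,c\}$.

\subsubsection{Construction}
The set $U$ of \emph{core} buses contains \emph{variable} buses $k$ and $k'$ for $k=0,\dots,m$. It also contains two \emph{pairs} of buses, $(a_k^+,b_k^+)$ and $(a_k^-,b_k^-)$, for each $k\geq1$. Consider the following equations in their voltages, with one equation of the second type for each triple:
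\begin{equation}
\begin{aligned}
v_k+v_{k'}&=0,& v_a+v_b+v_c+v_0&=0,\\
v_{a_k^+}+2v_{k'}+v_{0'}&=0,& v_{b_k^+}+v_{k'}+2v_{0'}&=0,\\
v_{a_k^-}+2v_{k}+v_{0'}&=0,& v_{b_k^-}+v_{k}+2v_{0'}&=0.
\end{aligned}\label{eq:ties}
\end{equation}
Write them as $Tv_U=0$, where $T$ has entries in $\{0,1,2\}$. They force the pair voltages to be $(\pm2v_k+v_0,\ \pm v_k+2v_0)$. Add a set $W$ of \emph{tie} buses, one for each equation, and let $\nu=|U|+|W|$. We may assume that $\nu$ exceeds any fixed constant, since smaller instances can be solved by enumeration. Below, $o(1)$ refers to $\nu\to\infty$ and is uniform over instances.

Fix a rational $\mu\in(\beta,\frac12)$, so that $\vartheta>0$. Fix an integer $J$ such that $J\mu$ is an integer and $J(\mu-\beta)\geq9$. Put
\[
\gamma=\nu^{-J},\qquad t=\nu^8\gamma^\mu\leq\gamma^\beta/\nu,\qquad\ell=\gamma^{2n_x},
\]
where $n_x=\nu(2M+4)$ is the number of states. Join the two buses of each pair by a line of conductance $t$. Join $w\in W$ to $k\in U$ by a line of conductance $t\nu^{-2}T_{wk}$ whenever $T_{wk}\neq0$. The weighted degree of a pair bus is $t(1+\nu^{-2})$, and that of any other bus is at most $t$. So $\|\Lap\|\leq4t$.

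Let $s_0=\gamma+j$. Then $y(s_0)=\psi(j+2\gamma)+O(\gamma)=O(\gamma^\mu)$. Put
\[
c_*=-\im y(s_0),\qquad y_*=y(s_0)+c_*s_0 .
\]
Both numbers are real and of size $O(\gamma^\mu)=O(t\nu^{-8})$. Also $y_*>0$, because it is a sum of passive admittances evaluated at a point with $\re s_0>0$.

All buses are standard, with offset $c_*$ on $U$ and $c_*+t$ on $W$. The active loads on $U$ have the power interval $[0,3t]$, and all other loads have zero power. Every voltage interval is $[\frac12,1]$. These data are rational and computable in polynomial time.

We have $\dm=24t$. Let $K=1/(96t)$ and $\epsilon=2\gamma$. Then $K\dm=\frac14$ and $K\geq\nu\gamma^{-\beta}/96\geq C\epsilon^{-\beta}$.

\subsubsection{An Unsatisfiable Instance Gives Reserve $(K,\epsilon)$}
Suppose that the reserve fails, that is, $\Lambda(K)>-\gamma/2$. We construct a satisfying assignment. Lemma~\ref{lem:mode} applies for some loads with $g_k\in[0,\frac18]$ on $U$ and $g_k=0$ on $W$. Normalize the resulting vector by $\|v\|_\infty=1$. From \eqref{eq:mode},
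\[
\vartheta|\psi(s+\gamma)|\,\|v\|^2+0.96\,t\|v_W\|^2\leq O(t\nu^{-8})\|v\|^2 .
\]
Hence $\psi(s+\gamma)=O(t\nu^{-8})$ and $\|v_W\|=O(\nu^{-7/2})$.

By \eqref{eq:app}, the diagonal entry of $Y(s)$ at a tie bus $w$ is $O(t)$. Row $w$ of $Y(s)v=0$ thus gives $t\nu^{-2}(Tv_U)_w=O(t\nu^{-7/2})$. Every equation in \eqref{eq:ties} therefore holds up to $o(1)$.

For a pair $(a,b)$, row $a$ gives $v_a-v_b=(g_a/t)v_a+O(\nu^{-2})$. Multiply by $\bar v_a$ and use $g_a\geq0$, and treat row $b$ in the same way. The result is
\begin{equation}
\begin{gathered}
\im(v_b\bar v_a)=o(1),\\
\re(v_b\bar v_a)\leq\min\{|v_a|^2,|v_b|^2\}+o(1).
\end{gathered}\label{eq:pair}
\end{equation}

Without the error terms, \eqref{eq:pair} says that $v_a=v_b$ or that $v_b\bar v_a$ is real and nonpositive. In the second case a nontrivial nonnegative combination of $v_a$ and $v_b$ vanishes. For $(v_a,v_b)=(2x+x_0,x+2x_0)$, it follows that $x=rx_0$ for some $r\in\{1\}\cup[-2,-\frac12]$. For $(v_a,v_b)=(-2x+x_0,-x+2x_0)$, it follows that $x=rx_0$ for some $r\in\{-1\}\cup[\frac12,2]$. The two conditions together force $x=\pm x_0$.

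These are continuous constraints on the fixed compact set $|x|,|x_0|\leq1$, and $(v_k,v_0)$ satisfies them up to $o(1)$. By compactness, there are signs $x_k\in\{\pm1\}$ with
\[
v_k=x_kv_0+o(1),\qquad k=1,\dots,m,
\]
uniformly in $k$. By \eqref{eq:ties}, $1=\|v\|_\infty\leq3|v_0|+o(1)$, and $(x_a+x_b+x_c+1)v_0=o(1)$ for every triple. The integers $x_a+x_b+x_c+1$ must then vanish, so the instance is satisfiable.

\subsubsection{A Satisfiable Instance Violates Definition~\ref{def:rs}}
Given a satisfying assignment, set $v_0=1$, $v_k=x_k$, and $v_W=0$, and define the other core voltages by \eqref{eq:ties}. Each pair has voltages $(3,3)$ or $(-1,1)$, so no core voltage vanishes. Choose
\[
g_k=y_*+(\Lap v)_k/v_k\quad(k\in U),\qquad g_k=0\quad(k\in W).
\]
At a pair bus the quotient equals $t\nu^{-2}$ or $2t+t\nu^{-2}$. At a variable bus it equals the weighted degree. Thus $0\leq g_k\leq3t$. Also $(\Lap v)_W=-t\nu^{-2}Tv_U=0$. By \eqref{eq:Yk}, $\|Y(s_0)v\|=O(\ell)\|v\|$. Since $\|Y(s_0)\|=O(t)\leq1$, the product of the singular values satisfies
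\[
|\det Y(s_0)|=O(\ell).
\]
On the other hand, $Y(2)$ is real symmetric with $Y(2)\succeq I$, so $\det Y(2)\geq1$.

Suppose that $A(\delta)$ is Hurwitz for these loads. Because $|2-s_0|<3$, each eigenvalue $\sigma$ satisfies $|2-\sigma|/|s_0-\sigma|\leq1+3/\gamma$. Each root $\sigma$ of $D$ satisfies $|s_0-\sigma|/|2-\sigma|\leq\frac52$. There are at most $n_x$ numbers of either kind, so \eqref{eq:char} yields
\[
1\leq\det Y(2)\leq(10/\gamma)^{n_x}|\det Y(s_0)|=O\big((10\gamma)^{n_x}\big).
\]
This is false for large $\nu$. Hence $A(\delta)$ is not Hurwitz.

It remains to realize $\delta$ at an admissible equilibrium. Replace each active CPL by the conductance $g_k$ and solve the resulting DC circuit. Its bus voltages satisfy
\[
\Big(I+\Lap+\diag\frac{g_k}{1+\ell g_k}\Big)v^e=\mathbf 1 .
\]
The rows of a largest and a smallest entry show that all entries of $v^e$ lie in $[1/(1+3t),1]$. An idle load has the voltage of its bus, and an active load has the voltage $v^e_{lk}=v^e_k/(1+\ell g_k)$. All these voltages lie in $[\frac12,1]$. The same state is an equilibrium of \eqref{eq:src}--\eqref{eq:bus} for the powers $p_k=g_k(v^e_{lk})^2\in[0,3t]$. It is admissible, and its Jacobian is $A(\delta)$, so it is not locally exponentially stable.

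\subsubsection{Conclusion of the Reduction}
A sound test must reject the microgrid when the instance is satisfiable. If the test has conservativeness factor $C\epsilon^{-\beta}$, it must accept when the instance is unsatisfiable. A polynomial-time test with both properties would give $\mathrm P=\mathrm{NP}$. Finally, a reserve implies local robust stability. The microgrid is therefore locally robustly stable exactly when the instance is unsatisfiable, which proves coNP-hardness.\hfill$\square$

\begin{thebibliography}{99}
\bibitem{LZR} J. Liu, W. Zhang, and G. Rizzoni, ``Robust stability analysis of DC microgrids with constant power loads,'' \emph{IEEE Trans. Power Syst.}, vol.~33, 2018; arXiv:1702.07580.
\bibitem{OPF} J. Liu, B. Cui, D. K. Molzahn, \emph{et al.}, ``Optimal power flow for DC networks with robust feasibility and stability guarantees,'' arXiv:1902.08163, 2019.
\bibitem{BTN} A. Ben-Tal and A. Nemirovski, ``On tractable approximations of uncertain linear matrix inequalities affected by interval uncertainty,'' \emph{SIAM J. Optim.}, vol.~12, 2002.
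\bibitem{Chev} S. Chevalier \emph{et al.}, ``Network topology invariant stability certificates for DC microgrids with arbitrary load dynamics,'' arXiv:2011.06707, 2020.
\bibitem{Laib} K. Laib, J. Watson, Y. Ojo, and I. Lestas, ``Decentralized stability conditions for DC microgrids: Beyond passivity approaches,'' arXiv:2109.02708, 2021.
\bibitem{Sun} Z. Sun, S. Jiang, X. Peng, X. He, and H. Geng, ``Passivity-based decentralized stability criterion and active-damping design for DC microgrids,'' arXiv:2611.30503, 2026.
\bibitem{SN} R. N. Shorten and K. S. Narendra, ``On common quadratic Lyapunov functions for pairs of stable LTI systems whose system matrices are in companion form,'' \emph{IEEE Trans. Autom. Control}, vol.~48, 2003.
\bibitem{Kouhi} Y. Kouhi, N. Bajcinca, J. Raisch, and R. Shorten, ``On the quadratic stability of switched linear systems associated with symmetric transfer function matrices,'' \emph{Automatica}, vol.~50, 2014.
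\bibitem{Qiu} L. Qiu, ``On the robustness of symmetric systems,'' \emph{Syst. Control Lett.}, vol.~27, 1996.
\bibitem{PR} S. Poljak and J. Rohn, ``Checking robust nonsingularity is NP-hard,'' \emph{Math. Control Signals Syst.}, vol.~6, 1993.
\bibitem{Nem} A. Nemirovskii, ``Several NP-hard problems arising in robust stability analysis,'' \emph{Math. Control Signals Syst.}, vol.~6, 1993.
\bibitem{Fu} M. Fu, ``The real structured singular value is hardly approximable,'' \emph{IEEE Trans. Autom. Control}, vol.~42, 1997.
\bibitem{Wil} J. C. Willems, ``Dissipative dynamical systems, Part II: Linear systems with quadratic supply rates,'' \emph{Arch. Rational Mech. Anal.}, vol.~45, 1972.
\bibitem{Ves} E. Vesentini, ``On the subharmonicity of the spectral radius,'' \emph{Boll. Un. Mat. Ital.} (4), vol.~1, 1968.
\bibitem{Rans} T. Ransford, \emph{Potential Theory in the Complex Plane}. Cambridge Univ. Press, 1995.
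\bibitem{BD} S. Boyd and C. A. Desoer, ``Subharmonic functions and performance bounds on linear time-invariant feedback systems,'' \emph{IMA J. Math. Control Inform.}, vol.~2, 1985.
\bibitem{Sic} J. Siciak, ``On some extremal functions and their applications in the theory of analytic functions of several complex variables,'' \emph{Trans. Amer. Math. Soc.}, vol.~105, 1962.
\bibitem{Ran} A. Rantzer, ``On the Kalman--Yakubovich--Popov lemma,'' \emph{Syst. Control Lett.}, vol.~28, 1996.
\bibitem{Sch} T. J. Schaefer, ``The complexity of satisfiability problems,'' in \emph{Proc. 10th ACM Symp. Theory of Computing}, 1978.
\end{thebibliography}
\end{document}
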